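# Universal Weights for Importance Weighted Marginal Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The importance weighted marginal density estimator (IWMDE) needs a weighting conditional density, and a poor choice can give it infinite variance. We ask whether one rule, using only posterior draws and an almost surely finite number of evaluations of the unnormalized density, can compete with the conditional marginal density estimator (CMDE) for every posterior. For mean absolute error it can. Given stationary draws and an independent stationary pilot chain with a spectral gap, we construct an unbiased estimator with a finite-sample error bound that needs no smoothness, shape or tail condition. It can be made first-order equivalent to the CMDE whenever the CMDE summands have finite variance. For variance, the answer depends on the number $m$ of conditional draws at each independently drawn value of the nuisance parameter. Relative to the second moment of a CMDE summand, the minimax variance of unbiased estimation is infinite for $m\le2$ and exactly $1+1/\{m(m-2)\}$ for $m\ge3$. If bias is allowed, independent joint draws suffice. Over classes of bounded conditional densities on a cube, the number of evaluations is optimal up to a logarithmic factor.

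**Keywords:** Black-box estimation, Conditional density estimation, Markov chain sampling, Minimax variance, Monte Carlo.

## 1 Introduction

Consider a posterior density $\pi=f/\int f$ on $R^k$, where $f$ is a finite, nonnegative Borel function that can be evaluated and $0<\int f<\infty$. Write the parameter as $(x,y)$, where $x\in R^j$ is of interest, $y\in R^{k-j}$ is a nuisance parameter, and $1\le j<k$. Put
$$Z(y)=\int f(x,y)\,dx,\qquad \pi(x|y)=f(x,y)/Z(y).$$
Fix a point $x^*$, let $(X,Y)\sim\pi$, and define
$$\phi(y)=\pi(x^*|y),\qquad \pi_j(x^*)=E\phi(Y),\qquad M=E\phi(Y)^2 .$$
Then $\pi_j$ is a version of the marginal posterior density of $X$. For continuous $f$ it equals $\int\pi(x^*,y)\,dy$ at every $x^*$.

Given posterior draws $(X_i,Y_i)$, $1\le i\le n$, the CMDE of Gelfand, Smith and Lee (1992) is $\hat\pi_C=n^{-1}\sum_i\phi(Y_i)$. Its summands have variance $V_C=M-\pi_j(x^*)^2$. Since $V_C$ vanishes when $X$ and $Y$ are independent, we measure errors against $M$.

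The CMDE requires the integrals $Z(Y_i)$. Chen (1993, 1994) removed this requirement with the IWMDE
$$\hat\pi_w=\frac1n\sum_{i=1}^n w(X_i|Y_i)\frac{f(x^*,Y_i)}{f(X_i,Y_i)},\tag{1.1}$$
where $w(\cdot|y)$ is any density on $\{x:f(x,y)>0\}$. A summand of (1.1) has second moment
$$E\left[\phi(Y)^2\int\frac{w(x|Y)^2}{\pi(x|Y)}\,dx\right].\tag{1.2}$$
Chen proved that this is smallest for $w=\pi(x|y)$, which gives the CMDE. He described the method as a black box, but regarded a universal way of choosing $w$ as extremely difficult and offered empirical guidelines instead.

This paper determines in what sense a universal choice exists. A *black-box estimator* is a possibly randomized procedure that receives the draws, evaluates $f$ at an almost surely finite number of adaptively chosen points of $R^k$, and returns a real number. It has no other access to $f$. We ask whether one such estimator can have error of order $\sqrt{M/n}$ for all $f$, with a constant that does not depend on $f$. For independent $Y_i$, each accompanied by $m$ independent draws from $\pi(\cdot|Y_i)$, the answers are as follows. The case $m=1$ is ordinary posterior sampling.

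| Requirement | $m=1,2$ | $m\ge3$ |
|---|---|---|
| Unbiased, mean absolute error at most $C\sqrt{M/n}$ | possible | possible |
| Unbiased, variance at most $vM/n$ | impossible | $\inf v=1+\frac1{m(m-2)}$ |
| Bias allowed, mean squared error at most $CM/n$ | possible | possible |

The closest earlier work is the partition weighted estimator of Wang, Chen, Kuo and Lewis (2019), which approximates the CMDE through a partition chosen for the problem at hand. For fixed $y$, choosing $w$ amounts to estimating $1/Z(y)$, as in Gelfand and Dey (1994). Chopin, Crucinio and Singh (2025) and Deligiannidis, Jacob, Khribch and Wang (2024) give unbiased estimators of such reciprocals that have finite variance under moment conditions on importance weights. Block and Shetty (2026) and Micaletto (2026) give finite-sample results for normalizing constants, in terms of how well a reference density matches the target. In our results this match affects the number of evaluations but does not enter the error bounds. We know of no earlier guarantee for marginal density estimation that is uniform over all posteriors.

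Sections 2 and 3 construct universal weights from ordinary draws and from replicated conditional draws. Section 4 gives the lower bounds. Section 5 returns to Chen's two examples, and Section 6 is a discussion. Proofs are in the appendices.

## 2 A Universal Weighting Conditional Density

Let $q(x|y)$ be a reference conditional density that can be sampled and evaluated and is positive wherever $f$ is. A fixed Cauchy density serves for all $f$. Put $g_y(x)=f(x,y)/q(x|y)$, so that $g_y$ has mean $Z(y)$ under $q(\cdot|y)$.

Our weight is the true conditional density with the region where $g_y$ is large removed. Its normalization involves a bounded integrand, so the following device applies.

**Lemma 2.1** (Huber 2017). *Let $U_1,U_2,\dots$ be i.i.d., and let $0\le a\le1$ with $\bar a=Ea(U_1)>0$. Accept each $U_l$ independently with probability $a(U_l)$, and stop at the $s$th acceptance. Let $\Gamma$ be a sum of independent standard exponential variables, one for each trial. Then $\bar a\Gamma$ has the Gamma$(s,1)$ distribution, and the expected number of trials is $s/\bar a$.*

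Fix an integer $s\ge1$. We use $n_0$ pilot draws and $n$ main draws. For each draw $(X,Y)$, generate a separate i.i.d. sequence $U_1,U_2,\dots$ from $q(\cdot|Y)$, and write $G_t=\sum_{l\le t}g_Y(U_l)$.

1. For each pilot draw, find $\tau=\min\{t\ge1:G_t\ge g_Y(X)\}$. Let $N$ be the largest of these $n_0$ numbers.

2. For each main draw, let $N'=\min\{t\ge N:G_t>0\}$ and $H=G_{N'}$. The weight is
$$w(x|Y)=\frac{f(x,Y)\,1\{g_Y(x)\le H\}}{Z_H},\qquad Z_H=\int f(x,Y)\,1\{g_Y(x)\le H\}\,dx.\tag{2.1}$$

3. If $g_Y(X)>H$, put $R=0$. Otherwise apply Lemma 2.1 to fresh points from $q(\cdot|Y)$, with $a=g_Y1\{g_Y\le H\}/H$, and put $R=\Gamma/(sH)$.

Define
$$\hat\pi_U=\frac1n\sum_{i=1}^nT_i,\qquad T_i=f(x^*,Y_i)R_i .$$
This is the IWMDE with weight (2.1), except that $1/Z_H$ is replaced by an unbiased estimate. The $R_i$ do not depend on $x^*$, so they serve for the whole density curve. Step 1 sets a tolerance limit in the sense of Wilks (1941). It is set on the search time $\tau$, which is unaffected by the unknown scale $Z(Y)$.

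A Markov kernel $P$ with stationary law $\pi$ has *gap* $\gamma\in(0,1]$ if its norm on the mean-zero functions in $L^2(\pi)$ is at most $1-\gamma$. Independent sampling has gap 1. Reversibility is not required.

**Theorem 2.2.** *Suppose that the pilot is a stationary Markov chain with gap $\gamma$. Suppose that the main draws are independent of the pilot and each has law $\pi$, with any dependence among them. Then, for every $f$, the procedure stops almost surely and the following hold.*

*(a) The estimator $\hat\pi_U$ is unbiased for $\pi_j(x^*)$, and*
$$E|\hat\pi_U-\hat\pi_C|\le\sqrt M\left(\frac2{\sqrt{\gamma n_0}}+\frac1{\sqrt{sn}}\right).$$

*(b) Fix $f$ with $M<\infty$, and fix $\gamma$. If $n\to\infty$, $s\to\infty$ and $n_0/n$ stays bounded away from zero, then $\sqrt n\,E|\hat\pi_U-\hat\pi_C|\to0$.*

*(c) The area under the estimated density satisfies*
$$E\left|\int\hat\pi_U\,dx^*-1\right|\le \frac2{\gamma n_0}+\frac1{\sqrt{sn}}.$$

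*(d) If $\pi(x|y)\le Bq(x|y)$, then the expected number of evaluations per draw is at most $C_0\,sB\log(2n_0)$, where $C_0$ is an absolute constant. The procedure does not use $B$.*

**Proof:** See Appendix A. ∎

By (b), every $\sqrt n$ central limit theorem for the CMDE holds for $\hat\pi_U$ with the same limiting variance. If the main draws also form a stationary chain with gap $\gamma$, then $\mathrm{Var}\,\hat\pi_C\le2M/(\gamma n)$. Taking $n_0=n$ and $s=1$ then gives
$$E|\hat\pi_U-\pi_j(x^*)|\le5\sqrt{M/(\gamma n)}\qquad\text{for every }f.\tag{2.2}$$
The pilot need not be wasted, since two independent runs can act as pilots for each other.

Section 4 shows that no unbiased black-box estimator based on independent joint draws satisfies (2.2) in mean square. Deleting one term overcomes this. Let
$$\tilde\pi_U=\frac1n\Big(\sum_{i=1}^nT_i-\max_iT_i\Big).$$

**Theorem 2.3.** *If all draws are independent with law $\pi$ and $n_0=n$, then for every $f$, $n$ and $s$,*
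$$E\{\tilde\pi_U-\pi_j(x^*)\}^2\le31M/n .$$
*For fixed $s$ and fixed $f$ with $M<\infty$, we have $nE\{\tilde\pi_U-\pi_j(x^*)\}^2\to V_C+M/s$ as $n\to\infty$.*

**Proof:** See Appendix B. ∎

## 3 Choosing the Weight from Replicated Draws

Let $Y_1,\dots,Y_n$ each have the posterior law of $Y$, with any dependence among them. Given all the $Y_i$, let $X_{il}$, $1\le l\le m$, be independent draws from $\pi(\cdot|Y_i)$. A Gibbs sampler that updates $x$ as a block already has a routine for generating them.

For $m\ge2$ no pilot is needed. Each replicate can use as its weight the conditional density truncated at the highest of the other replicates. The highest replicate then receives weight zero, and the remaining $m-1$ share one truncation level.

To break ties, give every point $x$ an independent uniform label $t\in[0,1]$, and order the pairs $(g_{Y_i}(x),t)$ lexicographically by $\preceq$. Let $(h,t_0)$ be the largest pair among the $m$ replicates. Apply Lemma 2.1 to labeled points from $q(\cdot|Y_i)$, with
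$$a(x,t)=\frac{g_{Y_i}(x)}h\,1\{(g_{Y_i}(x),t)\preceq(h,t_0)\},$$
and put
$$R_i=\frac{m-1}m\,\frac\Gamma{sh},\qquad \hat\pi_{R}=\frac1n\sum_{i=1}^nf(x^*,Y_i)R_i .$$
For $m\ge3$ write
$$c_m=\frac{(m-1)^2}{m(m-2)}=1+\frac1{m(m-2)}.$$

**Theorem 3.1.** *For every $f$ and every $m\ge2$, simultaneously for all $x^*$,*
$$\hat\pi_R=\frac1n\sum_{i=1}^n\xi_i\,\pi(x^*|Y_i),$$
*where the $\xi_i$ are i.i.d. with mean one and are independent of $(Y_1,\dots,Y_n)$. Their law is that of*
$$\frac{m-1}m\,\frac\zeta\beta,\qquad s\zeta\sim\mathrm{Gamma}(s,1),\quad\beta\sim\mathrm{Beta}(m,1)\ \text{ independent},$$
*whatever $f$ and $q$ may be. In particular $\hat\pi_R$ is unbiased, and for $m\ge3$ and $M<\infty$,*
$$\mathrm{Var}\,\hat\pi_R=\mathrm{Var}\,\hat\pi_C+\{(1+1/s)c_m-1\}\,M/n.\tag{3.1}$$
*The expected number of trials for each $i$ is at most $smD$, where $D=E\{\pi(X|Y)/q(X|Y)\}$.*

**Proof:** See Appendix C. ∎

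The uniform distribution of the mass of a random level set is also the basis of nested sampling (Skilling 2006). The number $c_m-1$ comes from the classical serial number problem (Goodman 1952). It is the relative variance of the best unbiased estimator of $1/z$ from $m$ observations uniform on $(0,z)$.

## 4 Limits of Black-Box Estimation

In this section $Y_1,\dots,Y_n$ are independent, and each has $m\ge1$ conditional draws as in Section 3. Any pilot draws are counted in $n$. The estimators need not be IWMDEs. They may pool all the data, take negative values and evaluate $f$ anywhere.

Let $\mathcal F$ be the class of positive, bounded, integrable $C^\infty$ functions on $R^k$.

**Theorem 4.1.** *Fix $n$, $m$ and $x^*$. Let $\hat\pi$ be a black-box estimator that is unbiased for $\pi_j(x^*)$ for every $f\in\mathcal F$.*

*(a) If $\mathrm{Var}\,\hat\pi\le vM/n$ for every $f\in\mathcal F$, with $v<\infty$, then $m\ge3$ and $v\ge c_m$.*

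*(b) If $m=1$ and $p>1$, there is no finite $C$ such that $\{E|\hat\pi-\pi_j(x^*)|^p\}^{1/p}\le C\sqrt M$ for every $f\in\mathcal F$.*

**Proof:** See Appendix D. ∎

Letting $s\to\infty$ in (3.1) and using part (a), we obtain for every $n$
$$\inf_{\hat\pi\ \mathrm{unbiased}}\ \sup_{f:\,0<M<\infty}\ \frac{n\,\mathrm{Var}\,\hat\pi}{M}=
\begin{cases}\infty,&m=1,2,\\ 1+\dfrac1{m(m-2)},&m\ge3.\end{cases}$$
The value is the same whether $f$ ranges over $\mathcal F$ or over all posteriors. Part (b) shows that, for unbiased estimators, the first moment in (2.2) cannot be replaced by any higher moment.

The next result concerns cost and allows bias.

**Theorem 4.2.** *Let $x^*\in[0,1]^j$, $m\ge1$, $B\ge8$, $C\ge1$ and $n\ge(65C)^2$. Suppose that a black-box estimator satisfies $E|\hat\pi-\pi_j(x^*)|\le C\sqrt{M/n}$ for every $f$ supported on $[0,1]^k$ with $\pi(x|y)\le B$. Then the supremum over these $f$ of its expected total number of evaluations is at least $nB/(520C)^2$.*

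**Proof:** See Appendix E. ∎

Take $q$ uniform on the cube, with $s$ and $m$ fixed. On this class the cost of $\hat\pi_U$ with $n_0=n$ is optimal up to a factor $\log n$. For $m\ge3$, the cost of $\hat\pi_R$ is optimal up to a constant. Neither estimator is told $B$.

## 5 Illustration

### 5.1 A Bivariate Normal Model

Let $(X,Y)$ be bivariate normal with $X\sim N(0,1)$ and correlation $r$, and take $x^*=0$. Chen (1993, Section 4.1) used the $U(-2,2)$ weight at $r=0.1$. For that weight, a Gaussian integration shows that the ratio of (1.2) to $M$ is
$$\frac{\sqrt{1-r^4}}{16\,\varphi(0)}\int_{-2}^2\exp\left\{\frac{(1+r^2)x^2}{2(1-r^2)}\right\}dx,$$
where $\varphi$ is the standard normal density. The ratio is about $1.51$ at $r=0.1$ and about $2\times10^6$ at $r=0.9$.

For $\hat\pi_R$ with $m=3$ and $s=8$, the corresponding ratio is $1.5$ for every $r$. With $q=\varphi$ we have $D=1/(1-r^2)$. The expected number of trials per $Y_i$ is therefore below 25 at $r=0.1$ and below 127 at $r=0.9$.

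### 5.2 A Constrained Regression Model

In Chen's regression model with ordered coefficients, the joint density of $x=(\theta_1,\theta_2)$ is estimated with the weight (Chen 1993, Equation 4.6)
$$w(\theta_1,\theta_2|y)=\frac{6(\theta_3-\theta_2)^5}{\theta_2\theta_3^6},\qquad0<\theta_1\le\theta_2\le\theta_3 .$$
For each $y$, the conditional posterior density is bounded on this triangle, whereas
$$\int w^2\,dx=\int_0^{\theta_3}\frac{36(\theta_3-\theta_2)^{10}}{\theta_2\,\theta_3^{12}}\,d\theta_2=\infty .$$
By (1.2), the summands have infinite variance at every point with $0<\theta_1^*<\theta_2^*$. Thus the moment-fitting guidelines can fail even in this model. The same function is a valid reference density $q$, and in that role its pole at $\theta_2=0$ does not affect any of our error bounds.

## 6 Discussion

With a fixed weight, a mismatch between the weight and the conditional posterior increases the variance. With the weights above, it increases the running time, which the user can observe. Guidelines for choosing $w$ remain useful as guidelines for choosing $q$, and heavy tails are now the safe choice.

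Universality does not make every problem cheap. The constants $B$ and $D$ can grow exponentially with $j$ or be infinite, and Theorem 4.2 shows that dependence on $B$ is unavoidable. Our results also assume stationary draws, so they do not protect against a chain that has not converged. We have not determined whether the logarithm in Theorem 2.2(d) can be removed, or the best constant in Theorem 2.3.

## Appendix A: Proof of Theorem 2.2

*Representation.* Almost surely $0<Z(Y)<\infty$, so $G_t\to\infty$, and $\tau$, $N$ and $N'$ are finite. For some $l\le N'$ we have $0<g_Y(U_l)\le H$. Any random variable $W$ satisfies $P(0<W\le u)>0$ for almost every positive value $u$ of $W$. Hence $Z_H>0$ almost surely, and Step 3 stops.

Write
$$\phi_i=\phi(Y_i),\qquad\omega_i=Z_{H_i}/Z(Y_i),\qquad I_i=1\{g_{Y_i}(X_i)\le H_i\}.$$
Given $(Y_i,N,H_i)$, the variable $X_i$ has density $\pi(\cdot|Y_i)$. Therefore $E(I_i\mid Y_i,N,H_i)=\omega_i$. Lemma 2.1, with $\bar a=Z_H/H$, gives
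$$T_i=\phi_i\zeta_iI_i/\omega_i.\tag{A.1}$$
Here the $s\zeta_i$ are i.i.d. Gamma$(s,1)$ and independent of the draws, of $N$ and of the $H_i$. When $I_i=0$, we take $\zeta_i$ to be an extra independent copy. Unbiasedness follows from (A.1).

*The pilot.* Let $\eta(t)=P(\tau>t)$ for one draw from $\pi$. We claim that
$$P\{\eta(N)>u\}\le e^{-\gamma n_0u},\qquad u>0.\tag{A.2}$$
The proof is the standard spectral argument for hitting times. Put $d(x,y)=P(\tau\le t\mid X=x,Y=y)$, so that $\|\sqrt d\|_2^2=1-\eta(t)$ in $L^2(\pi)$. Let $\Pi$ be the projection onto the constants. The kernel $P$ preserves the constants and their orthogonal complement, so $\|P-\gamma\Pi\|\le1-\gamma$. Treating $\sqrt d$ as a multiplication operator,
$$\|\sqrt d\,P\sqrt d\|\le\gamma\{1-\eta(t)\}+1-\gamma=1-\gamma\eta(t).$$
Consequently
$$P(N\le t)=\big\langle\sqrt d,(\sqrt d\,P\sqrt d)^{n_0-1}\sqrt d\big\rangle\le\{1-\gamma\eta(t)\}^{n_0}.$$
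The function $\eta$ decreases to zero. The event in (A.2) is thus either empty or equal to $\{N\le t\}$ for the largest $t$ with $\eta(t)>u$. This proves (A.2), and integration gives
$$E\eta(N)\le(\gamma n_0)^{-1},\qquad E\eta(N)^2\le2(\gamma n_0)^{-2}.\tag{A.3}$$

*Parts (a)–(c).* Let $\Delta_i=T_i-\phi_i\zeta_i$. By (A.1),
$$E(\Delta_i^+\mid N)=E(\Delta_i^-\mid N)=E\{\phi_i(1-\omega_i)\mid N\}=:\alpha_N.\tag{A.4}$$
Since $H\ge G_N$, we have $E(1-\omega_i\mid N)\le\eta(N)$. As $0\le1-\omega_i\le1$, the Cauchy–Schwarz inequality gives, for every $K\ge0$,
$$\alpha_N\le K\eta(N)+\sqrt{M_K\,\eta(N)},\qquad M_K=E[\phi(Y)^2\,1\{\phi(Y)>K\}].$$
Use (A.3), first with $K=0$, and then with $n_0\to\infty$ followed by $K\to\infty$. This gives
$$E\alpha_N^2\le\frac M{\gamma n_0},\qquad\text{and}\qquad n_0E\alpha_N^2\to0\ \text{ if }M<\infty.\tag{A.5}$$
Now
$$\hat\pi_U-\hat\pi_C=\frac1n\sum_i\Delta_i+\frac1n\sum_i\phi_i(\zeta_i-1).$$
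The first term has mean absolute value at most $2E\alpha_N$. The second has second moment $M/(sn)$. Parts (a) and (b) follow from (A.5).

The area equals $n^{-1}\sum_i\zeta_iI_i/\omega_i$. The same decomposition, with $\phi_i$ replaced by 1 and $\alpha_N$ bounded by $\eta(N)$, proves (c).

*Part (d).* Given $Y$, the variables $W_l=g_Y(U_l)/\{BZ(Y)\}$ lie in $[0,1]$ and have mean $1/B$. If $\tau>t$, then $\sum_{l\le t}W_l<1$. Since $e^{-u}\le1-u/2$ on $[0,1]$, Markov's inequality gives $\eta(t)\le e^{1-t/(2B)}$. A union bound yields
$$EN\le1+2B(2+\log n_0).$$
Also $P(W_l>0\mid Y)\ge1/B$, so $EN'\le EN+B$.

Given $(Y,N,H)$, Step 3 is run with probability $Z_H/Z(Y)$, and then takes $sH/Z_H$ trials on average. By Wald's identity, its expected cost is $sE\{H/Z(Y)\}=sEN'$. Each pilot or main draw therefore needs at most $2+(1+s)EN'$ evaluations on average. ∎

## Appendix B: Proof of Theorem 2.3

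We may assume $M<\infty$. For a nonnegative vector $z$ put
$$S(z)=\sum_iz_i-\max_iz_i=\min_l\sum_{i\ne l}z_i .$$
This function is nondecreasing in each coordinate. If $z_1$ is the largest coordinate, then $z_i^2\le z_1z_i$ for $i\ge2$. Hence
$$S(z)^2\le\sum_{i\ne l}z_iz_l,\tag{B.1}$$
where the sum is over ordered pairs.

Let $A_i=\phi_i\zeta_i$, so that $T_i=A_i+\Delta_i^+-\Delta_i^-$ and $\Delta_i^-=A_i(1-I_i)$. Monotonicity gives
$$\sum_iA_i-\sum_i\Delta_i^--\max_iA_i\ \le\ S(T)\ \le\ \sum_iA_i+S(\Delta^+).$$
Therefore
$$n|\tilde\pi_U-\pi_j(x^*)|\le\Big|\sum_iA_i-n\pi_j(x^*)\Big|+S(\Delta^+)+\sum_i\Delta_i^-+\max_iA_i.\tag{B.2}$$

The first term on the right has second moment $n(V_C+M/s)\le2nM$. Given $N$, the $\Delta_i$ are i.i.d. By (B.1), (A.4) and (A.5) with $\gamma=1$,
$$ES(\Delta^+)^2\le n^2E\alpha_N^2\le nM,$$
$$E\Big(\sum_i\Delta_i^-\Big)^2\le nE\{A_1^2(1-I_1)\}+n^2E\alpha_N^2\le3nM.$$
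Finally, $E\max_iA_i^2\le2nM$. Minkowski's inequality gives the first assertion, because $(1+\sqrt3+2\sqrt2)^2<31$.

Now fix $f$ and $s$. By (A.5), $n^2E\alpha_N^2=o(n)$. The variable $A_1$ has a fixed square-integrable law and $P(I_1=0)\le1/n$, so $E\{A_1^2(1-I_1)\}\to0$. For every $K$,
$$E\max_iA_i^2\le K^2+nE[A_1^21\{A_1>K\}],$$
so this quantity is also $o(n)$. Thus $E\{S(T)-\sum_iA_i\}^2=o(n)$, which proves the limit. ∎

## Appendix C: Proof of Theorem 3.1

Condition on all the $Y_i$, fix $i$, and drop it from the notation. For $X\sim\pi(\cdot|Y)$, let
$$F(u,t)=P\{g(X)<u\}+t\,P\{g(X)=u\}.$$
This is the probability that a labeled draw precedes $(u,t)$. If $t_l$ is the label of $X_l$, the variables $F_l=F(g(X_l),t_l)$ are i.i.d. uniform, by the randomized probability integral transform. Since $F$ is monotone for $\preceq$, the variable $\beta=F(h,t_0)=\max_lF_l$ has the Beta$(m,1)$ law.

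The acceptance probability in Lemma 2.1 is $\bar a=Z\beta/h$. Given the labeled replicates, $s\zeta=\bar a\Gamma$ is Gamma$(s,1)$. Hence
$$ZR=\frac{m-1}m\,\frac\zeta\beta,$$
with $\zeta$ and $\beta$ independent. These variables are conditionally independent over $i$, and their conditional law does not involve the $Y_i$. This proves the representation.

Unbiasedness and (3.1) follow from
$$E\beta^{-1}=\frac m{m-1},\qquad E\beta^{-2}=\frac m{m-2}\ \ (m\ge3),\qquad E\zeta^2=1+\frac1s .$$
Given its value and label, the first replicate is the largest with probability $F_1^{m-1}$. The conditional expected number of trials is therefore
$$sE\frac h{Z\beta}=sm\,E\left\{\frac{g(X_1)}Z F_1^{m-2}\right\}\le sm\,E\frac{g(X_1)}Z .$$
Averaging over $Y$ gives $smD$. ∎

## Appendix D: Proof of Theorem 4.1

The argument adds mass where the estimator is unlikely to look, in the spirit of Bahadur and Savage (1956). Say that a run *visits* a ball in $x$-space, or in $y$-space, if it evaluates $f$ at a point whose $x$-part, or $y$-part, lies in that ball.

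Of any sequence of disjoint balls, a run almost surely visits only finitely many. By dominated convergence, we can find a ball that is visited with arbitrarily small probability. We can also require it to have arbitrarily small mass under a given law and, in $x$-space, to exclude $x^*$. Changing $f$ over a ball does not affect a run that does not visit it.

**Part (a).** Fix $0<\rho<1$ and an integer $L\ge1$, and put $z_l=\rho^{-l}$. We let $\epsilon\to0$. All $O$ and $o$ terms depend only on $n,m,v,\rho$ and $L$.

*Step 1: a rare component.* Let $f_*(x,y)=\varphi(x)\chi(y)$, where $\varphi$ and $\chi$ are now normal densities with $\varphi(x^*)=\epsilon^2$. Under $f_*$ we have $\pi_j(x^*)=\epsilon^2$ and $M=\epsilon^4$, so $E_*\hat\pi^2=O(\epsilon^4)$.

Choose a ball $\mathcal B$ in $y$-space that has $\chi$-mass at most $\epsilon^2$ and is visited under $f_*$ with probability at most $\epsilon^2$. Let $\psi$ be a smooth probability density with compact support in $\mathcal B$. For any smooth, compactly supported $b\ge0$ with $b(x^*)=1$ and $z=\int b\in[1,z_L]$, put
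$$f_b(x,y)=f_*(x,y)+\epsilon\,b(x)\psi(y)\in\mathcal F .$$
Under $f_b$, for small $\epsilon$,
$$\pi_j(x^*)=\frac{\epsilon^2+\epsilon}{1+\epsilon z},\qquad \phi=\frac{\epsilon^2\chi+\epsilon\psi}{\chi+\epsilon z\psi}\le\frac1z .$$
Thus $M\le\pi_j(x^*)/z$, and the hypotheses give
$$E_b\hat\pi=\epsilon+O(\epsilon^2),\qquad E_b\hat\pi^2\le\frac{v\epsilon}{nz}+O(\epsilon^2).\tag{D.1}$$

*Step 2: reduction to one rare group.* Call $(Y_i,X_{i1},\dots,X_{im})$ a group, and put
$$Q_*=\chi\otimes\varphi^{\otimes m},\qquad Q_b=\psi\otimes(b/z)^{\otimes m},\qquad\kappa=\frac{\epsilon z}{1+\epsilon z}.$$
Under $f_b$, the density of $Y$ is $(1-\kappa)\chi+\kappa\psi$. The conditional density of $X$ is $\lambda\varphi+(1-\lambda)b/z$, where $\lambda=\chi/(\chi+\epsilon z\psi)$. We have $\lambda=1$ outside $\mathcal B$, and $\kappa\psi\lambda\le\chi1_{\mathcal B}$. Hence the law of a group is within $(m+1)\epsilon^2$, in total variation, of $(1-\kappa)Q_*+\kappa Q_b$.

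It follows that the law of the data is within $O(\epsilon^2)$ of
$$(1-n\epsilon z)\,Q_*^{\otimes n}+n\epsilon z\,\bar Q_b.\tag{D.2}$$
Here $\bar Q_b$ draws one uniformly chosen group from $Q_b$ and the others from $Q_*$. For data from $Q_*^{\otimes n}$, the runs evaluating $f_b$ and $f_*$ agree with probability at least $1-\epsilon^2$.

Let $\bar\pi$ be $\hat\pi$ clipped to $[-K,K]$, where $K=\epsilon^{-1/4}$. By (D.1),
$$|E_b\hat\pi-E_b\bar\pi|\le E_b\hat\pi^2/K=o(\epsilon).$$
Let $\nu_b$ be the law of $n\bar\pi$ when the data come from $\bar Q_b$ and the function evaluated is $f_b$. This run stops almost surely, since $f_b>0$ makes $\bar Q_b$ absolutely continuous with respect to the true law of the data. By (D.2),
$$E_b\bar\pi=\epsilon z\int r\,d\nu_b(r)+O(K\epsilon^2),\qquad 
E_b\bar\pi^2\ge\frac{\epsilon z}n\int r^2\,d\nu_b(r)-O(K^2\epsilon^2).$$
Comparing with (D.1), we obtain, uniformly in $b$,
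$$z\int r\,d\nu_b=1+o(1),\qquad z^2\int r^2\,d\nu_b\le v+o(1).\tag{D.3}$$

*Step 3: a sequence of hidden peaks.* Start with any admissible $b_0$ of integral 1. Given $b_l$ of integral $z_l$, choose a ball in $x$-space that excludes $x^*$ and is visited with probability at most $\epsilon$ by the run defining $\nu_{b_l}$. Let $\sigma_l$ be a smooth probability density with compact support in that ball, and put
$$b_{l+1}=b_l+(z_{l+1}-z_l)\sigma_l .$$

Since $b_{l+1}/z_{l+1}=\rho\,b_l/z_l+(1-\rho)\sigma_l$, the law $\bar Q_{b_{l+1}}$ contains $\bar Q_{b_l}$ as a mixture component of weight $\rho^m$. Hence
$$\nu_{b_{l+1}}=\rho^m\nu'+(1-\rho^m)\nu''$$
for probability measures $\nu'$ and $\nu''$, with $\nu'$ within $\epsilon$ of $\nu_{b_l}$ in total variation. All these measures live on $[-nK,nK]$. So the first two moments of $\nu'$ and $\nu_{b_l}$ differ by $O(K^2\epsilon)=o(1)$.

The first relation in (D.3) now forces
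$$z_{l+1}\int r\,d\nu''=\frac{1-\rho^{m-1}}{1-\rho^m}+o(1).$$
Put $u_l=z_l^2\int r^2\,d\nu_{b_l}$. Jensen's inequality gives $u_0\ge1-o(1)$ and
$$u_{l+1}\ge\rho^{m-2}u_l+\frac{(1-\rho^{m-1})^2}{1-\rho^m}-o(1).$$
Iterate, use $u_L\le v+o(1)$, and let $\epsilon\to0$. Then
$$v\ge\rho^{L(m-2)}+\frac{(1-\rho^{m-1})^2}{1-\rho^m}\sum_{l=0}^{L-1}\rho^{l(m-2)} .$$
For $m=1$ the first term is unbounded in $L$, and for $m=2$ the second is. For $m\ge3$, letting $L\to\infty$ gives
$$v\ge\frac{(1-\rho^{m-1})^2}{(1-\rho^m)(1-\rho^{m-2})}.$$
The right side tends to $c_m$ as $\rho\uparrow1$.

**Part (b).** Suppose that such a $C$ exists. Take $f_*=\varphi\chi$ as above, but with $\varphi(x^*)=\epsilon$, where $(C+1)\epsilon\le1/8$. Then $E_*|\hat\pi|\le1/8$.

Let $0<\delta<1$. Choose $\psi$ in a ball that is visited under $f_*$ with probability at most $\delta$. Put $f=f_*+b\psi$, where $b\ge0$ is smooth and compactly supported, $b(x^*)=1$ and $\int b=\delta$. Under $f$ we have $\pi_j(x^*)\ge1/2$ and $M<\infty$.

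The runs under $f$ and $f_*$ can be coupled to agree outside an event $A$ of probability at most $(n+1)\delta$. Unbiasedness gives $E_f(\hat\pi1_A)\ge3/8$. By Hölder's inequality,
$$E_f|\hat\pi|^p\ge(3/8)^p\{(n+1)\delta\}^{1-p}.\tag{D.4}$$

This moment is finite by hypothesis. By dominated convergence, there is a ball in $x$-space, excluding $x^*$, whose visits account for at most half of it. Let $\sigma$ be a smooth probability density with compact support in that ball, and put $f'=f+\sigma\psi$.

Under $f'$ we have $\phi\le1$, so $E_{f'}|\hat\pi|^p\le(C+1)^p$. The law of the data under $f'$ dominates $2^{-n}$ times the law under $f$. Therefore
$$(C+1)^p\ge2^{-n-1}E_f|\hat\pi|^p,$$
which contradicts (D.4) as $\delta\to0$. ∎

## Appendix E: Proof of Theorem 4.2

We reduce the problem to estimating the bias of a coin; compare Dagum, Karp, Luby and Ross (2000). Let $t$ be the supremum in the theorem, which we may assume finite. Put
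$$\delta=65C/\sqrt n\le1,\qquad p_0=2/B,\qquad p_1=(1+\delta)p_0\le1/2 .$$
Divide each of $[0,1]^j$ and $[0,1]^{k-j}$ into $L$ parts of equal volume, giving $L^2$ cells. Set $f=1$ on the $L$ cells whose $x$-part contains $x^*$. On the other cells, let $f$ take independent Bernoulli$(p)$ values, where $p\in\{p_0,p_1\}$.

As $L\to\infty$, Hoeffding's inequality and a union bound give $\sup_y|Z(y)-p|\to0$ in probability, the supremum being over the cube. So with probability tending to one, $f$ belongs to the class, $M\le B^2$, and $\pi_j(x^*)=1/p+o(1)$.

By Markov's inequality, the estimation error exceeds $8CB/\sqrt n$ with probability at most $1/8+o(1)$. On the other hand,
$$1/p_0-1/p_1\ge B\delta/4>16CB/\sqrt n .$$
Compare $\hat\pi$ with the midpoint of $1/p_0$ and $1/p_1$, and abandon any run that needs more than $8t$ evaluations. This gives a test of $p_0$ against $p_1$ with each error probability at most $1/4+o(1)$.

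Now consider a second experiment. All $Y_i$ and $X_{il}$ are independent and uniform, the cells containing the points $(X_{il},Y_i)$ are set to 1, and $f$ is otherwise generated as before. With probability tending to one, these points occupy distinct cells whose $x$-parts exclude $x^*$. On that event, the likelihood ratio of the first experiment to the second, for the pair consisting of $f$ and the data, is
$$\prod_{i=1}^n\frac{Z(Y_i)}{\int f}\left\{\frac p{Z(Y_i)}\right\}^m .$$
It tends to one in probability under the second experiment. The total variation distance between the experiments therefore tends to zero, and the bounds on the errors of the test carry over.

In the second experiment the law of the data does not depend on $p$, and each evaluation reveals at most one new Bernoulli$(p)$ value. By the chain rule, the Kullback–Leibler divergence between the laws of the run under $p_0$ and $p_1$ is at most
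$$8t\,\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{32t\delta^2}B .$$
The test shows that the total variation distance between these laws is at least $1/2-o(1)$. Pinsker's inequality then gives $32t\delta^2/B\ge1/2$, that is, $t\ge nB/(520C)^2$. ∎
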